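# ON THE SMALLEST PENALTY IN SEGMENTED MULTIVARIATE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liu, Wu and Zidek (1997) select the number of thresholds in a segmented regression with a penalty of order $(\ln n)^{2+\delta}$ and suggest that a lighter one may do. We determine how light it can be, keeping fixed the number of regressors and the upper bound on the number of thresholds. For i.i.d. normal errors we treat every design matrix and every rule restricting the segments. Let $N$ be the packing number of the admissible hat matrices. Then the longest projection of the standardized noise has length $\sqrt{2\ln N}+O_p(1)$, and $\sqrt{2\ln N}+O(1)$ is the minimax boundary for detecting segmentation, uniformly in the design. For unrestricted segments, $N$ is within a constant factor of an explicit sum of products of leverages. Allowing for bias gives the critical penalty to within $O_p(\sqrt{\ln n})$, whatever the true thresholds. Over the stationary designs of Liu, Wu and Zidek, with no minimum segment length, the worst critical penalty per threshold is asymptotic to $4\ln n$ for normal errors. It is asymptotic to $2(\ln n)^2/(\gamma\sigma)^2$ for errors with variance $\sigma^2$ and exponential tails of rate $\gamma$. Hence no constant multiple of $(\ln n)^2$ serves for all the error laws they allow.

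*Key words and phrases:* Detection boundary, leverage, local exponential boundedness, metric entropy, minimal penalty, segmented multivariate regression.

## 1. Introduction

A regression whose coefficients may change at thresholds of one covariate always fits better when a threshold is added. Some of the improvement is due to noise, and a rule for counting thresholds must charge enough to cancel it. Any further charge hides real changes. One would therefore like to know the least that suffices.

Liu, Wu and Zidek (1997), hereafter LWZ, proved consistency with a charge of order $(\ln n)^{2+\delta_0}$ per threshold, $\delta_0>0$. Their setting is unusually general in two ways. The errors need only be locally exponentially bounded (LEB). The design need only be nondegenerate near the true thresholds, because their bound on the fitted noise (their Lemma 5.2) holds conditionally on any design matrix. They remark that the exponent might be reduced, and that the best penalty depends on the model. We ask how it depends on the model, and how large it can be.

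The sharp results known to us concern special designs. For changes in a normal mean, Yao (1988) proved the consistency of the Schwarz criterion. In that model, with unit variance, a signal supported on an interval becomes detectable at Euclidean length $\sqrt{2\ln n}$ (Arias-Castro, Donoho and Huo (2005), Chan and Walther (2013)). For a single change the length is $\sqrt{2\ln\ln n}$ (Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023)). For equally spaced piecewise polynomials, Shen, Han and Han (2022) locate the transition from $\ln\ln n$ to $\ln n$, up to constant factors.

Sufficient penalties for other regression models are given by Kurozumi and Tuvaandorj (2011) and Zheng, Eckley and Fearnhead (2022). Fryzlewicz (2024) allows an arbitrary design and uses a critical value that does not depend on it. Birgé and Massart (2007) study minimal penalties for estimation risk.

Closest in method is the work of Arias-Castro, Candès and Durand (2011) on detecting clusters. They bound a scan statistic through metric entropy, and obtain matching lower bounds for particular geometric classes. Entropy alone cannot give a sharp lower bound. For example, the $N$ lines spanned by $e_0+e_i$, where the $e_i$ are orthonormal, meet at angles of $60^\circ$. Yet the longest projection of standard normal noise on them has length about $\sqrt{\ln N}$, whereas the Bonferroni bound is $\sqrt{2\ln N}$.

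Our principal result is that no such loss occurs in segmented regression with normal errors and bounded numbers of regressors and thresholds. For every design and every family of segmentations, the Bonferroni bound over well separated hat matrices is attained up to an additive constant. Moreover, no test can reliably detect all signals that are shorter by more than a constant. The reason is geometric: the fits of any one vector, over all segmentations, form a set whose entropy is bounded independently of $n$ and of the design.

This leads to a formula for the critical penalty of each design under normal errors. For normal and exponentially tailed errors we also find the worst case over the stationary designs of LWZ. It is attained by bounded i.i.d. regressors.

Section 2 describes the selection procedure and the quantities that govern it. Section 3 gives examples. The results are stated in Section 4 and proved in Section 5.

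## 2. The Selection Procedure

Let $\mathbf x_t=(1,x_{t1},\dots,x_{tp})'$ and $Y_t=\mu_t+\epsilon_t$ for $t=1,\dots,n$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2>0$. The segmented model is

$$\mu_t=\mathbf x_t'\beta_i\quad\text{if }x_{td}\in(\tau^0_{i-1},\tau^0_i],\qquad i=1,\dots,l^0+1,\tag{2.1}$$

where $-\infty=\tau_0^0<\dots<\tau^0_{l^0+1}=\infty$ and $\beta_i\ne\beta_{i+1}$. Both $p$ and a bound $L>l^0$ are fixed. We condition on the design and relabel the observations so that $x_{1d}\le\dots\le x_{nd}$.

A *partition* $\pi$ has cuts $t_1<\dots<t_l$ in $\{1,\dots,n-1\}$, with $l\le L$ unless stated otherwise. Its segments are $I_j=\{t_{j-1}+1,\dots,t_j\}$, where $t_0=0$ and $t_{l+1}=n$. Let $V_\pi\subset\mathbb R^n$ consist of the vectors that are linear in $\mathbf x_t$ on each segment, and let $H_\pi$ be the orthogonal projection on $V_\pi$. No rank condition is imposed. Write $V_0$ and $H_0$ when there is no cut, and put

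$$R_\pi=\mathrm{Id}-H_\pi,\qquad S(\pi)=\|R_\pi Y\|^2,\qquad b(\pi)=\|R_\pi\mu\|^2/\sigma^2 .$$

A *family* is any nonempty set of partitions chosen without reference to the errors. This covers minimum segment lengths and the requirement that tied values of $x_d$ stay together.

Let the admissible family $\mathcal A$ contain the true partition. Let $\mathcal A_l$ consist of its members with at most $l$ cuts, and put $S_l=\min_{\mathcal A_l}S(\pi)$, with $S_l=\infty$ if $\mathcal A_l$ is empty. The estimate $\hat l$ is the smallest minimizer of

$$n\ln S_l+l\lambda_n,\qquad 0\le l\le L,\tag{2.2}$$

where $\lambda_n>0$. Apart from a term free of $l$ and a term $O(1/n)$, $n$ times the LWZ criterion has this form with $\lambda_n=(p+1)\{1+c_0(\ln n)^{2+\delta_0}\}$. Define the *critical penalty*

$$\hat\lambda_n=\max_{l^0<l\le L}\frac{n\ln(S_{l^0}/S_l)}{l-l^0}.\tag{2.3}$$

If $\lambda_n\ge\hat\lambda_n$, then $\hat l\le l^0$. If $\lambda_n<\hat\lambda_n$, then $\hat l\neq l^0$.

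For a family $\mathcal B$, let $N(\mathcal B)$ be the largest number of its members whose hat matrices are pairwise more than $1/2$ apart in operator norm. To allow for bias, put

$$N(\mathcal B,b)=N(\{\pi\in\mathcal B:b(\pi)\le b\}),\qquad \Psi(\mathcal B)=\max_{b\ge0}\{2\ln N(\mathcal B,b)-b\},\tag{2.4}$$

with $N(\emptyset)=0$. Let $B(\mathcal B)$ be the least $B\ge1$ such that $1\le N(\mathcal B,b)\le e^{b/8}$ for all $b\ge B$.

Finally, let $M_j=\sum_{t\in I_j}\mathbf x_t\mathbf x_t'$ and $h(\mathbf x,M)=\sup_\beta(\mathbf x'\beta)^2/\beta'M\beta\in[0,\infty]$, where $0/0=0$. For invertible $M$ this is the leverage $\mathbf x'M^{-1}\mathbf x$. With $\mathcal P_l$ the family of all partitions having exactly $l$ cuts, define

$$\omega_j(\pi)=\min\{1,\;h(\mathbf x_{t_j},M_j)+h(\mathbf x_{t_j},M_{j+1})\},\qquad W_l=\sum_{\pi\in\mathcal P_l}\prod_{j=1}^l\omega_j(\pi).\tag{2.5}$$

Each factor involves only three consecutive cuts, so dynamic programming gives $W_l$ in $O(n^3)$ arithmetic operations. One may think of $W_l$ as a discrete counterpart of the volume in Hotelling's tube formula (see Knowles and Siegmund (1989)).

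## 3. Examples

When the errors are normal, $l^0=0$ and all partitions are admissible, Section 4 shows that the leading term of $\hat\lambda_n$ is $\max_{1\le l\le L}(2/l)\ln W_l$. The first two examples concern this case.

**Example 3.1.** Let $\mathbf x_t=(1,t,\dots,t^p)'$. The equivalence of norms on polynomials gives $\omega_j\asymp|I_j|^{-1}+|I_{j+1}|^{-1}$. On expanding the product in (2.5), each segment length appears with exponent $0$, $-1$ or $-2$. If $k$ lengths have exponent $-2$, then $k+1$ have exponent $0$, and the term sums to order $n^k(\ln n)^{l-2k}$. Hence

$$W_l\asymp n^{l/2}\quad(l\text{ even}),\qquad W_l\asymp n^{(l-1)/2}\ln n\quad(l\text{ odd}).$$

The critical penalty is asymptotic to $2\ln\ln n$ if $L=1$ and to $\ln n$ if $L\ge2$, as one expects from the literature cited above.

**Example 3.2.** Let $\mathbf x_t=(1,t,2^{\min(t,m)})'$ with $\sqrt n\le m\le n$, so that one regressor grows geometrically and then saturates. A cut at $t_j\le m$ has $\omega_j\ge3/4$. For any cut, discarding the observations up to $m$ shows that

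$$\omega_j\le C\{1/\max(1,t_j-m)+|I_j|^{-1}+|I_{j+1}|^{-1}\}.$$

In the expanded product, each cut taking the first term contributes $O(m)$. As in Example 3.1, the others contribute $O(\sqrt n)$ apiece. So $W_l\asymp m^l$, and the critical penalty is asymptotic to $2\ln m$. Every multiple of $\ln n$ between 1 and 2 thus occurs with the same number of parameters.

**Example 3.3.** Put $g(u)=\exp(-e^{1/u})$ for $u>0$. Define a smooth function $z$ by $z(u)=g(u)$ for $u>0$, $z(0)=0$ and $z(u)=g(u^2)$ for $u<0$. With $U_t$ i.i.d. uniform on $(-1,1)$, let

$$\mathbf x_t=(1,U_t,z(U_t),z(-U_t))',\qquad x_{td}=U_t,\qquad \mu_t=z(U_t)\mathbf 1_{(U_t>0)}.$$

Here $l^0=1$ and $\tau_1^0=0$. The functions $1,u,g(u),g(u^2)$ are linearly independent on every interval $(0,\delta)$, so Assumption 4.1 below holds. We shall see that a single superfluous threshold allows the fit to absorb two extreme errors.

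## 4. Properties of the Fitted Noise and the Critical Penalty

The first three theorems require nothing of the design. For a family $\mathcal B$, let $\Theta(r)$ be the set of $\mu\in\bigcup_{\pi\in\mathcal B}V_\pi$ with $\|\mu-H_0\mu\|\ge r\sigma$.

**Theorem 4.1.** *Suppose the errors are normal and $0<\alpha<1$. There is a constant $C=C(p,L,\alpha)$ such that the following hold for every $n$, every design and every family $\mathcal B$, with $\rho=\sqrt{2\ln N(\mathcal B)}$.*

(i) *With probability at least $1-\alpha$,*
$$\Big|\max_{\pi\in\mathcal B}\|H_\pi\epsilon\|/\sigma-\rho\Big|\le C.$$

(ii) *For known $\sigma$, a likelihood ratio test of $\mu\in V_0$ against $\mu\in\bigcup_{\mathcal B}V_\pi$ has level at most $\alpha$ and power at least $1-\alpha$ throughout $\Theta(\rho+C)$.*

(iii) *If $\rho>C$, then for every test of $\mu=0$, the level and the largest probability of acceptance over $\Theta(\rho-C)$ sum to at least $1-\alpha$.*

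Part (iii) limits every estimator of $l^0$, penalized or not, since one can reject whenever the estimate is positive.

**Theorem 4.2.** *There is a constant $C=C(p,L)$ such that, for every design and $1\le l\le\min(L,n-1)$,*
$$C^{-1}W_l\le N(\mathcal P_l)\le CW_l .$$

When true thresholds are present, a fitted partition may accept some bias in order to capture more noise. The quantity $\Psi$ measures the outcome.

**Theorem 4.3.** *Suppose the errors are normal.*

(i) *For $0<\alpha<1$ there is $C=C(p,L,\alpha)$ such that, for every $n$, design, family $\mathcal B$ and $\mu\in\mathbb R^n$, with probability at least $1-\alpha$,*
$$\Big|\min_{\pi\in\mathcal B}S(\pi)-\|\epsilon\|^2+\sigma^2\Psi(\mathcal B)\Big|\le C\sigma^2\sqrt{B(\mathcal B)} .$$

(ii) *Under (2.1), uniformly in the design, the parameters and the admissible family,*
$$\hat\lambda_n=\lambda_n^*+O_p\big(\sqrt{B(\mathcal A)}\big),\qquad \lambda_n^*=\max_{l^0<l\le L}\frac{\Psi(\mathcal A_l)-\Psi(\mathcal A_{l^0})}{l-l^0},$$
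*and $B(\mathcal A)\le8L\ln n$ for $n\geq2$.*

(iii) *If $l^0=0$, the remainder in* (ii) *is $O_p(\sqrt{1+\lambda_n^*})$. If in addition all partitions are admissible, then $\lambda_n^*=\max_{1\le l\le L}(2/l)\ln W_l+O(1)$.*

We turn to the stochastic designs of LWZ.

**Assumption 4.1.** The parameters in (2.1) are fixed. Before relabelling, $\{\mathbf x_t\}$ is strictly stationary and ergodic. For each true threshold $\tau^0_i$ and all small $\delta>0$, the matrix $E\{\mathbf x_1\mathbf x_1'\mathbf 1_{(x_{1d}\in J)}\}$ is finite and positive definite for $J=(\tau_i^0-\delta,\tau_i^0)$ and for $J=(\tau_i^0,\tau_i^0+\delta)$.

The errors are *LEB* if $Ee^{u\epsilon_1}\le e^{cu^2}$ for some $c$ and all small $|u|$. For centered errors this means that $Ee^{u|\epsilon_1|}<\infty$ for some $u>0$. They have *exponential tails of rate* $\gamma\in(0,\infty)$ if $-y^{-1}\ln P(|\epsilon_1|>y)\to\gamma$ as $y\to\infty$. Put

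$$\kappa_n=2\ln n\ \text{ for normal errors},\qquad \kappa_n=\frac{(\ln n)^2}{\gamma^2\sigma^2}\ \text{ for exponential tails}.$$

**Theorem 4.4.** *Suppose Assumption 4.1 holds, the errors are normal or have exponential tails, and $\mathcal A$ consists of all partitions that keep tied values of $x_d$ together.*

(i) *We have $\hat\lambda_n\le(2+o_p(1))\kappa_n$, and $P(\hat l<l^0)\to0$ if $\lambda_n=o(n)$. With the second choice of $\kappa_n$, this part needs only $Ee^{u|\epsilon_1|}<\infty$ for all $u<\gamma$.*

(ii) *In Example 3.3, $\hat\lambda_n=(2+o_p(1))\kappa_n$.*

(iii) *If ties have probability zero and $L\ge l^0+2$, then $\hat\lambda_n\ge(\tfrac12-o_p(1))\kappa_n$.*

Thus $\lambda_n=c\kappa_n$ is consistent for all these designs when $c>2$, and is not when $c<2$. For double exponential errors, which LWZ use in their simulations, the dividing line is exactly $(\ln n)^2$.

**Corollary 4.1.** *Fix a design, $\mathcal A$ and $L$ as in Theorem 4.4*(iii), *and let $\lambda_n=o(n)$ be nonrandom. Then $\hat l$ is consistent under every LEB error law if and only if $\lambda_n/(\ln n)^2\to\infty$.*

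**Remark.** Theorem 4.4(iii) rests on the familiar fact that two cuts can isolate an outlier; see Fearnhead and Rigaill (2019). Parts (i) and (ii) show that the worst case is four times what that argument gives.

## 5. Proofs

We take $\sigma=1$. Every $H_\pi$ has rank at most $D=(p+1)(L+1)$. Constants $C$ and $a$ may change from line to line. They depend on $p$, $L$ and any other quantities held fixed, but never on $n$ or the design. The coordinate vectors are $e_t$.

For orthogonal projections $H$ and $\tilde H$,

$$\|H-\tilde H\|\le\|(\mathrm{Id}-\tilde H)H\|+\|(\mathrm{Id}-H)\tilde H\|,\tag{5.1}$$

and the two terms on the right are equal when the ranks agree.

For an interval $I$ of indices, let $1_I$ be the coordinate projection and $H_I$ the hat matrix of the regression on $I$, extended by zeros. Put $R_I=1_I-H_I$. The range of $R_I$ consists of the vectors supported in $I$ and orthogonal to the design columns. Therefore

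$$K\subset I\quad\Longrightarrow\quad R_I-R_K\text{ is an orthogonal projection}.\tag{5.2}$$

This is the fact behind the recursive residuals of Brown, Durbin and Evans (1975). Our first lemma also controls intervals that are not nested.

**Lemma 5.1.** *Fix an index $k$, a vector $v$, $r>0$ and $0<\eta\le1$. The set $\{R_Iv:k\in I,\ \|R_Iv\|\le r\}$ can be split into at most $C\eta^{-4}$ sets of diameter at most $\eta r$.*

**Proof.** First let $v=e_k$ and $r=1$, and allow any design with $q$ columns, with or without an intercept. Put

$$s(I)=\|R_Ie_k\|^2=1-(H_I)_{kk}\in[0,1],\qquad \phi(I)=\sum_{t\le k}(H_I)_{tt}\in[0,q].$$

We claim that, for intervals $I,J$ containing $k$,

$$\|R_Ie_k-R_Je_k\|^2\le2|s(I)-s(J)|+4|\phi(I)-\phi(J)|.\tag{5.3}$$

If $k\in K\subset I$, then (5.2) gives $\|R_Ie_k-R_Ke_k\|^2=s(I)-s(K)$, and $(H_I)_{tt}\le(H_K)_{tt}$ for $t\in K$. This settles the nested case.

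Otherwise let $I$ begin and end before $J$, and put $K=I\cap J$. The intervals $J$ and $K$ have the same indices up to $k$, so

$$s(J)-s(K)=(H_K)_{kk}-(H_J)_{kk}\le\phi(K)-\phi(J).$$

The intervals $I$ and $K$ have the same indices beyond $k$, so

$$\phi(K)=\operatorname{rank}H_K-\sum_{t>k}(H_K)_{tt}\le\operatorname{rank}H_I-\sum_{t>k}(H_I)_{tt}=\phi(I).$$

The left side of (5.3) is at most

$$2\{s(I)-s(K)\}+2\{s(J)-s(K)\}=2\{s(I)-s(J)\}+4\{s(J)-s(K)\},$$

and (5.3) follows. A grid of mesh $\eta^2/6$ for $(s,\phi)$ gives the required splitting.

For general $v$, rescale so that $r=1$. Append $v$ to the design as a new column. Directly after row $k$, insert a row $(0,\dots,0,1)$ with index $*$. The regression space of the interval $I\cup\{*\}$ is the orthogonal sum of the old space and the line through $e_*+R_Iv$. The fit of $e_*$ is therefore

$$\frac{e_*+R_Iv}{1+\|R_Iv\|^2}.$$

When $\|R_Iv\|\le1$, its $*$ coordinate is at least $1/2$. Division by that coordinate recovers $R_Iv$, and this map has Lipschitz constant at most 4 on the fits in question. Apply the first part to $e_*$, with $\eta/4$ in place of $\eta$. ∎

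**Lemma 5.2.** *For any $v$, $r>0$ and $0<\eta\le1$, the set $\{R_\pi v:\|R_\pi v\|\le r\}$ can be split into at most $(2/\eta)^a$ sets of diameter at most $\eta r$.*

**Proof.** If the set is nonempty, choose a member $y=R_{\pi^*}v$. Mark the last index of each segment of $\pi^*$. Also mark each $t$ at which $\sum_{s\le t}y_s^2$ reaches or passes a new positive multiple of $\eta^2r^2/4$. There are at most $L+1+4\eta^{-2}$ marks.

An interval $I$ without marks lies in one segment of $\pi^*$, so $\|R_Iv\|=\|R_Iy\|\le\eta r/2$. Lemma 5.1 applies to the intervals through each mark. Hence zero and the vectors $R_Iv$ of length at most $r$ fall into $C\eta^{-6}$ sets of diameter at most $\eta r$. Each $R_\pi v$ in question is a sum of $L+1$ such vectors. Now replace $\eta$ by $\eta/(L+1)$. ∎

**Lemma 5.3.** *For $0<\eta\le1$, the hat matrices of a family $\mathcal B$ can be split into at most $N(\mathcal B)(2/\eta)^a$ sets of diameter at most $\eta$.*

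**Proof.** They are covered by $N(\mathcal B)$ balls of radius $1/2$ centered at hat matrices. Let $H,\tilde H$ lie in the ball about $H^*$. The three ranks agree, and $\|Hy\|\ge\|y\|/2$ on the range of $H^*$. So every unit vector in the range of $H$ equals $Hy$ for some $y$ in the range of $H^*$ with $\|y\|\le2$. Its distance from the range of $\tilde H$ is at most $\|Hy-\tilde Hy\|$. By symmetry and (5.1),

$$\|H-\tilde H\|\le4\|(H-\tilde H)H^*\|.$$

Apply Lemma 5.2, with $r=1$ and accuracy $\eta/(4\sqrt D)$, to each vector of an orthonormal basis for the range of $H^*$. ∎

The upper bound now follows by the chaining method of Dudley (1967).

**Lemma 5.4.** *For normal errors, $N=N(\mathcal B)$ and $\Lambda\ge2+\ln N$,*
$$P\Big\{\max_{\mathcal B}\|H_\pi\epsilon\|^2>2\ln N+C\ln\Lambda\Big\}\le1/\Lambda .$$

**Proof.** For $k\ge0$ take a net of the hat matrices with radius $2^{-k}/\Lambda$ and at most $N(2^{k+1}\Lambda)^a$ members. Link each member of net $k\ge1$ to a nearest member of net $k-1$. The difference has rank at most $2D$ and norm at most $2^{1-k}/\Lambda$.

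Put $y_k=2\ln N+C_1(k+1)\ln\Lambda$. Recall that $P(\chi^2_{2D}>y)\le C(1+y)^De^{-y/2}$. If $C_1$ is large, then

$$\sum_{k\ge0}N(2^{k+1}\Lambda)^aP(\chi^2_{2D}>y_k)\le1/\Lambda.$$

So, outside an event of probability $1/\Lambda$,

$$\max_{\mathcal B}\|H_\pi\epsilon\|\le\sqrt{y_0}+\sum_{k\ge1}2^{1-k}\Lambda^{-1}\sqrt{y_k}\le\sqrt{y_0}+C\Lambda^{-1/2}.$$

Square this and use $y_0\le C\Lambda$. ∎

For the lower bound we build an undetectable signal one direction at a time. A single step uses the standard truncated second moment argument (see Ingster and Suslina (2003)).

**Lemma 5.5.** *Let $w_1,\dots,w_m$ be unit vectors with $|w_i'w_k|\le\zeta$ for $i\ne k$, where $\zeta\geq0$. Let $z>0$ and $r=(\sqrt{2\ln m}-z)_+$. The total variation distance between $\mathcal N(0,\mathrm{Id})$ and $m^{-1}\sum_i\mathcal N(rw_i,\mathrm{Id})$ is at most*
$$e^{-z^2/2}+(3e^{-z^2/2}+m^{2\zeta}-1)^{1/2}.$$

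**Proof.** Assume $r>0$. The likelihood ratio is $Z=m^{-1}\sum_i\exp(rw_i'\epsilon-r^2/2)$. Let $\tilde Z$ retain the terms with $w_i'\epsilon\le r+z$. Then $E(Z-\tilde Z)\le e^{-z^2/2}$.

A retained exponential is at most $me^{-z^2/2}$, so the diagonal terms of $E\tilde Z^2$ total at most $e^{-z^2/2}$. The other terms total at most $e^{r^2\zeta}\le m^{2\zeta}$. Thus $E(\tilde Z-1)^2\le3e^{-z^2/2}+m^{2\zeta}-1$, which gives the stated bound for $E|Z-1|$. ∎

Let $G_\pi=H_\pi-H_0$, which is again an orthogonal projection. Fix $0<\delta\le1/(8D)$. We say that $G$ *carries* a unit vector $w$ if $\|w-Gw\|\le\delta$. The next lemma is an analogue for subspaces of the greedy step in the sunflower lemma of Erdős and Rado (1960).

**Lemma 5.6.** *Let $\mathcal F$ be a nonempty set of projections $G_\pi$ of common rank $q$. Suppose all of them carry the orthonormal vectors $u_1,\dots,u_j$, where $0\le j<q$. Then there are unit vectors $w_1,\dots,w_m$ orthogonal to $u_1,\dots,u_j$, and disjoint subsets $\mathcal F_1,\dots,\mathcal F_m$ of $\mathcal F$, such that*

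(a) *every member of $\mathcal F_i$ carries $w_i$;*

(b) *$|w_i'w_k|\le3D\delta$ for $i\ne k$;*

(c) *$m|\mathcal F_i|\ge|\mathcal F|/\{K(1+\ln|\mathcal F|)\}$ for every $i$, where $K=(2/\delta^2)^a$.*

**Proof.** Let $U$ project on the span of $u_1,\dots,u_j$. Then $\|(\mathrm{Id}-G)U\|\le\sqrt j\,\delta$ for $G\in\mathcal F$.

At step $i$, choose a unit vector $w_i$ with $Uw_i=0$ that is carried by as many remaining members of $\mathcal F$ as possible. Call the set of these members $\mathcal F_i$, and its size $d_i$. Since $j<q$, we have $d_i\ge1$. Delete every remaining $G$ with $\|Gw_i\|>2D\delta$; this includes all of $\mathcal F_i$. Continue until nothing remains. The $d_i$ are nonincreasing.

If $i<k$ and $G\in\mathcal F_k$, then $G$ survived step $i$. So $|w_i'w_k|\le\|Gw_i\|+\delta\le3D\delta$, which is (b).

We next show that step $i$ deletes at most $Kd_i$ members. By Lemma 5.2, the deleted members fall into at most $K$ classes, within each of which $Gw_i$ varies by at most $\delta^2$. Choose $G_1$ in a class and put $y=G_1w_i$. Since $Uw_i=0$,

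$$\|Uy\|=\|U(\mathrm{Id}-G_1)w_i\|\le\sqrt j\,\delta,\qquad\text{so that}\qquad\|y-Uy\|\ge D\delta .$$

For any $G$ in the class,

$$\|(\mathrm{Id}-G)(y-Uy)\|\le\|y-Gw_i\|+\|(\mathrm{Id}-G)U\|\,\|Uy\|\le(1+j)\delta^2\le D\delta^2 .$$

The whole class therefore carries the unit vector along $y-Uy$. By the choice of $w_i$, the class has at most $d_i$ members.

There are at most $|\mathcal F|$ steps, so

$$|\mathcal F|\le K\sum_id_i\le K(1+\ln|\mathcal F|)\max_m(md_m).$$

Keep the first $m$ steps for a maximizing $m$. ∎

**Proposition 5.1.** *Let the errors be normal and $0<\alpha<1$. For every family $\mathcal B$ there is a random vector $\theta$, independent of $\epsilon$ and taking finitely many values, with these properties. Each value lies in the range of some $G_\pi$, $\pi\in\mathcal B$, and has length at least $\sqrt{2\ln N(\mathcal B)}-C(p,L,\alpha)$. The laws of $\theta+\epsilon$ and $\epsilon$ are within $\alpha$ in total variation.*

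**Proof.** Write $N=N(\mathcal B)$, $\Lambda=2+\ln N$ and $\delta=c/\Lambda$, where $c\le1/(8D)$ is chosen below. Among $N$ projections $G_\pi$ that are pairwise more than $1/2$ apart, at least $N/(D+1)$ have a common rank $q$. Start with these.

Apply Lemma 5.6 $q$ times. At stage $j$ it supplies $m_j\le N$ vectors. Choose one uniformly at random, call it $u_j$, and continue with the corresponding subset.

Every final survivor has rank $q$ and carries $u_1,\dots,u_q$. By (5.1) it lies within $2\sqrt D\delta\le1/4$ of the projection on their span. So there is exactly one survivor $G$, and (c) yields

$$\prod_{j\le q}m_j\ge\frac N{(D+1)(K\Lambda)^D}.\tag{5.4}$$

Put $r_j=(\sqrt{2\ln m_j}-z)_+$, $\theta_j=\sum_{i\le j}r_iu_i$ and $\theta=G\theta_q$. Then

$$\|\theta-\theta_q\|\le D\delta\sqrt{2\ln N}\le Dc.$$

Given the first $j-1$ choices, $\theta_{j-1}$ is fixed. Total variation is invariant under translation, so Lemma 5.5 applies with $\zeta=3D\delta$. After averaging over those choices, the laws of $\theta_j+\epsilon$ and $\theta_{j-1}+\epsilon$ are within

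$$e^{-z^2/2}+(3e^{-z^2/2}+e^{6Dc}-1)^{1/2}.$$

Replacing $\theta_q$ by $\theta$ costs at most a further $Dc$. Choose $z$ large and $c$ small, depending only on $D$ and $\alpha$, so that these $q+1$ bounds total at most $\alpha$.

The $u_j$ are orthonormal and $\ln K\le C\ln\Lambda$. By (5.4),

$$\|\theta\|\ge\Big(2\sum_j\ln m_j\Big)^{1/2}-z\sqrt D-Dc\ge(2\ln N-C\ln\Lambda)_+^{1/2}-C\ge\sqrt{2\ln N}-C .$$

This completes the proof. ∎

**Proof of Theorem 4.1.** Lemma 5.4 with $\Lambda=3(2+\ln N(\mathcal B))/\alpha$ gives $\max_{\mathcal B}\|H_\pi\epsilon\|\le\rho+C_1$, except with probability $\alpha/3$.

Take $\theta$ from Proposition 5.1 with $\alpha/3$. Using its law as a prior proves (iii). For the lower bound in (i) we may assume $\rho$ so large that $\theta\ne0$. Then

$$\max_{\mathcal B}\|H_\pi(\theta+\epsilon)\|\ge\|\theta\|+\theta'\epsilon/\|\theta\|,$$

and the last term is standard normal. So the left side is at least $\rho-C$, except with probability $\alpha/3$. By the total variation bound, the same holds with $\epsilon$ in place of $\theta+\epsilon$, except with probability $2\alpha/3$. This proves (i).

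For (ii), reject when $\max_{\mathcal B}\|G_\pi Y\|>\rho+C_1$. The level is at most $\alpha$, because $\|G_\pi\epsilon\|\le\|H_\pi\epsilon\|$. If $\mu\in V_\pi\setminus V_0$ with $\pi\in\mathcal B$, the statistic is at least $\|\mu-H_0\mu\|$ plus a standard normal variable. ∎

**Proof of Theorem 4.2.** Write $\omega_j(\pi,t)$ for $\omega_j(\pi)$ with $\mathbf x_{t_j}$ replaced by $\mathbf x_t$. Call $\prod_j\omega_j(\pi)$ the weight of $\pi$. The leverages $h(\mathbf x_t,M_j)$, $t\in I_j$, are at most 1 and sum to $\operatorname{rank}M_j\in[1,p+1]$.

*Upper bound for $N(\mathcal P_l)$.* Let $c=1/400$. Given $\pi\in\mathcal P_l$, let $s_j\in I_j$ be the largest index with $\sum_{t=s_j}^{t_j}\omega_j(\pi,t)\ge c$. Let $Q(\pi)\subset\mathcal P_l$ consist of the partitions $\tilde\pi$ with $s_j\le\tilde t_j\le t_j$ for all $j$.

The terms with $s_j<t\le t_j$ sum to less than $c$, so the truncation at 1 does not affect them. Hence, for $\tilde\pi\in Q(\pi)$ and all $\beta$,

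$$\sum_{t\in I_j\triangle\tilde I_j}(\mathbf x_t'\beta)^2\le2c\,\beta'M_j\beta,\qquad (1-2c)M_j\le\tilde M_j\le(1+2c)M_j .$$

If $f\in V_\pi$ and $\tilde f\in V_{\tilde\pi}$ have the same coefficients, it follows that

$$\|f-\tilde f\|^2\le4c\|f\|^2\le4c\|\tilde f\|^2/(1-2c).$$

By (5.1), $\|H_\pi-H_{\tilde\pi}\|\le1/4$. Partitions whose hat matrices are more than $1/2$ apart thus have disjoint sets $Q(\pi)$. Also $\omega_j(\tilde\pi)\ge\omega_j(\pi,\tilde t_j)/2$, so each $Q(\pi)$ has total weight at least $(c/2)^l$. Therefore $W_l\ge(c/2)^lN(\mathcal P_l)$.

*Lower bound for $N(\mathcal P_l)$.* By Lemma 5.3, split $\mathcal P_l$ into at most $CN(\mathcal P_l)$ classes whose hat matrices have diameter at most $1/8$. In each class fix a hat matrix $H^*$ and put $F(t)=\sum_{s\le t}H^*_{ss}\in[0,D]$. Subdivide the class into boundedly many subclasses in which each $F(t_j)$ varies by at most $1/64$.

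Let $\pi,\tilde\pi$ share a subclass. We have $H_{I_j}=1_{I_j}H_\pi$, and the squared Frobenius norm of $(1_{I_j}-1_{\tilde I_j})H^*$ is at most $2/64$. So

$$\|H_{I_j}-H_{\tilde I_j}\|\le(2+\sqrt2)/8<1/2.$$

A vector in the range of $H_{I_j}$ thus has at least three quarters of its squared length on $\tilde I_j$. Consequently $I_j$ meets $\tilde I_j$, and $\tilde M_j\ge\frac34M_j$.

Fix $\pi$ in the subclass. Let $u\le v$ be the extreme positions of the $j$th cut in the subclass, attained by $\pi^-$ and $\pi^+$. Since corresponding segments meet, $(u,v]$ lies in segment $j$ of $\pi^+$ and in segment $j+1$ of $\pi^-$. Comparing leverages with those two segments gives

$$\sum_{t=u}^v\omega_j(\pi,t)\le1+\tfrac83(p+1).$$

As $\omega_j(\tilde\pi)\le\frac43\omega_j(\pi,\tilde t_j)$, the total weight of the subclass is at most $C$. Hence $W_l\le CN(\mathcal P_l)$. ∎

The remaining proofs start from the identity

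$$S(\pi)=\|\epsilon\|^2+b(\pi)+2\epsilon'R_\pi\mu-\|H_\pi\epsilon\|^2.\tag{5.5}$$

**Lemma 5.7.** *Fix an LEB error law. For any $\mu$ and $A,B\ge1$, with probability at least $1-C/A$,*
$$|\epsilon'R_\pi\mu|\le A\sqrt B\,\{1+b(\pi)/B\}^{3/4}\quad\text{for all }\pi .$$

**Proof.** For $m$ vectors $v_i$ of length at most 1, the LEB condition and Jensen's inequality give $E\max_i|v_i'\epsilon|\le C\ln(2m)$. Chaining along the nets from Lemma 5.2 yields

$$E\max_{b(\pi)\le b}|\epsilon'R_\pi\mu|\le C\sqrt b\sum_{k\ge0}2^{-k}(k+1)\le C\sqrt b .$$

For $b=2^jB$, this maximum exceeds $\frac12A2^{3j/4}\sqrt B$ with probability at most $C2^{-j/4}/A$. Sum over $j\ge0$, and for each $\pi$ use the least $j$ with $b(\pi)\le2^jB$. ∎

**Proof of Theorem 4.3.** (i) Abbreviate $N(b)=N(\mathcal B,b)$, $\Psi=\Psi(\mathcal B)$ and $B=B(\mathcal B)$. By definition, $-\Psi\le B$, and $b-2\ln N(b)\ge3b/4$ for $b\ge B$. So the maximum in (2.4) is attained at some $b^*\le2B$, and

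$$b-2\ln N(b)\ge-\Psi+\tfrac12(b-4B)_+\qquad(b\ge0).\tag{5.6}$$

Since $\ln N(b^*)\le B/4$, Theorem 4.1(i) provides, except with probability $\alpha/2$, a member $\pi$ of $\mathcal B$ with $b(\pi)\le b^*$ and

$$\|H_\pi\epsilon\|^2\ge2\ln N(b^*)-C\sqrt B.$$

On the event of Lemma 5.7, (5.5) then gives $S(\pi)\le\|\epsilon\|^2-\Psi+C\sqrt B$, where $C$ now also depends on $A$.

For the reverse inequality, take $A\ge3$. For each integer $k\ge0$ with $N(k)\ge1$, apply Lemma 5.4 to $\{\pi\in\mathcal B:b(\pi)\le k\}$ with $\Lambda=A(k+B)^2$. The exceptional probabilities total at most $2/A$. Outside these events and the exceptional event of Lemma 5.7, every $\pi\in\mathcal B$ satisfies, with $k=\lceil b(\pi)\rceil$,

$$S(\pi)-\|\epsilon\|^2\ge k-2\ln N(k)-C\sqrt B(1+k/B)^{3/4}.$$

By (5.6) and $B\ge\sqrt B$, the right side is at least

$$-\Psi-\sqrt B\,\sup_{y\ge0}\{C(1+y)^{3/4}-\tfrac12(y-4)_+\}.$$

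The supremum is finite. Taking $A$ large proves (i).

(ii) The family $\mathcal A$ has at most $n^L$ members, one of which has no bias. So for $l\ge l^0$,

$$B(\mathcal A_l)\le B(\mathcal A)\le8L\ln n,\qquad0\le\Psi(\mathcal A_l)\le2L\ln n.$$

By (i), $S_l=\|\epsilon\|^2+O_p(\ln n)$. Hence $n\ln(S_{l^0}/S_l)=S_{l^0}-S_l+o_p(1)$, and (i) gives the result.

(iii) Here every $b(\pi)$ is zero. Thus $\Psi(\mathcal A_l)=2\ln N(\mathcal A_l)$ and $B(\mathcal A)\le\max(1,4L\lambda^*_n)$. If all partitions are admissible, $N(\mathcal A_l)$ is within a factor $L+1$ of $\max_{k\le l}N(\mathcal P_k)$. Since each $N(\mathcal P_k)\ge1$, it follows that $\lambda_n^*=\max_l(2/l)\ln N(\mathcal P_l)+O(1)$. Apply Theorem 4.2. ∎

Our last lemma sharpens Lemma 5.2 of LWZ. Treating large and small coefficients separately is a standard device; compare Gluskin and Kwapień (1995).

**Lemma 5.8.** *Let the errors be as in Theorem 4.4*(i), *and let $k\ge0$ be an integer. For any nonrandom collection of $O(n^k)$ orthogonal projections of bounded rank, $\max\|H\epsilon\|^2\le(k+o_p(1))\kappa_n$.*

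**Proof.** For $k=0$ the maximum has bounded expectation. For normal errors use the $\chi^2$ tail bound. In the remaining case fix $0<\eta<1$ and $0<\gamma_1<\gamma$. Nets in the ranges of the projections give $O(n^k)$ unit vectors $v$ with $\max\|H\epsilon\|\le(1-\eta)^{-1}\max v'\epsilon$.

Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the absolute coordinates of $v$, and put $m=\max(\eta,v_{(k)})$. Let $\bar v$ be $v$ with its coordinates truncated to $[-m,m]$. Then

$$\|v-\bar v\|_1+km=\sum_{i\le k}\max(v_{(i)},\eta)\le\sqrt k+k\eta .$$

Since $\ln Ee^{u\epsilon_1}\le Cu^2$ for $|u|\le\gamma_1$, Markov's inequality gives

$$P\{\bar v'\epsilon>m(k+\eta)\gamma_1^{-1}\ln n\}\le e^{C/\eta^2}n^{-k-\eta}.$$

Also $\max_t|\epsilon_t|\le\gamma_1^{-1}\ln n$ with probability tending to one. So, with probability tending to one, every $v'\epsilon$ is at most $\{\sqrt k+(k+1)\eta\}\gamma_1^{-1}\ln n$. Let $\eta\to0$ and $\gamma_1\to\gamma$. ∎

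**Proof of Theorem 4.4.** We argue conditionally on a design sequence for which the ergodic averages used below converge. Identify a cut $t_j$ with the threshold $x_{t_jd}$. By (5.5) and Lemma 5.7 with $B=1$, uniformly in $\pi$,

$$S(\pi)\ge\|\epsilon\|^2+\tfrac12b(\pi)-\|H_\pi\epsilon\|^2-O_p(1).\tag{5.7}$$

Lemma 5.8 gives $\max_\pi\|H_\pi\epsilon\|^2=O_p(\kappa_n)$. Moreover $S_l\le\|\epsilon\|^2$ for $l\ge l^0$.

(i) Fix a small $\delta>0$. If $\pi$ has no threshold within $\delta$ of some $\tau_i^0$, then one segment contains both one-sided neighborhoods of $\tau_i^0$. Assumption 4.1 and $\beta_i\ne\beta_{i+1}$ then give $b(\pi)\ge c_\delta n$ for large $n$, with $c_\delta>0$. This applies to every partition with fewer than $l^0$ cuts. So (5.7) excludes underestimation when $\lambda_n=o(n)$, as in LWZ. It also shows that for $l\ge l^0$, with probability tending to one, the minimizer over $\mathcal A_l$ has a threshold within $\delta$ of each true one.

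We now prove that, for $0\le k\le L-l^0$,

$$S_{l^0+k}\ge\|\epsilon\|^2-(2k+o_p(1))\kappa_n .\tag{5.8}$$

Fix $\delta_1$ so small that Assumption 4.1 applies and the closed $\delta_1$-neighborhoods of the true thresholds are disjoint. Let $\eta>0$. By dominated convergence and the ergodic theorem, there is $\delta<\delta_1$ with the following property for large $n$. For each $i$, the Gram matrix of the observations with $0<|x_{td}-\tau_i^0|\le\delta$ is at most $\eta^2$ times that of the observations with $\delta<x_{td}-\tau_i^0<\delta_1$, and likewise for those with $\delta<\tau_i^0-x_{td}<\delta_1$.

Let $\pi\in\mathcal A_{l^0+k}$ have a threshold within $\delta$ of each true one. Call such a threshold *isolated* if it is the only threshold in that $\delta_1$-neighborhood. At least $l^0-k$ thresholds are isolated, so at most $2k$ are not. Move each isolated threshold to $\tau_i^0$ if it is at least $\tau_i^0$, and to just below $\tau_i^0$ otherwise. The resulting partition $\bar\pi$ belongs to a fixed collection of size $O(n^{2k})$.

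For a unit vector $f\in V_\pi$, let $\bar f\in V_{\bar\pi}$ have the same coefficients. The two differ only where $0<|x_{td}-\tau_i^0|\le\delta$ near an isolated threshold. There, by the choice of $\delta$, each of the two adjacent linear functions has norm at most $\eta$. So $\|f-\bar f\|\le2L\eta$. Also $f-\bar f$ belongs to the space of the partition $\pi\cup\bar\pi$, which has at most $2L$ cuts. By Lemma 5.8, uniformly in such $\pi$,

$$\begin{aligned}\|H_\pi\epsilon\|&\le(1+2L\eta)\|H_{\bar\pi}\epsilon\|+2L\eta\|H_{\pi\cup\bar\pi}\epsilon\|\\&\le\{(1+2L\eta)\sqrt{2k}+2L\eta\sqrt{2L}+o_p(1)\}\sqrt{\kappa_n}.\end{aligned}$$

Since $\eta$ is arbitrary, (5.7) gives (5.8). In particular $S_l/n\to1$ in probability for $l\ge l^0$, so

$$n\ln(S_{l^0}/S_l)=(1+o_p(1))(S_{l^0}-S_l).\tag{5.9}$$

Together with $S_{l^0}\le\|\epsilon\|^2$, this proves (i).

(ii) Put $\Delta=1/(8\ln n)$. With probability tending to one, the $U_t$ are at least $n^{-3}$ apart, and each of $[-2\Delta,-\Delta]$ and $[\Delta,2\Delta]$ contains at least $n\Delta/4$ of them. Let $s$ and $t$ index the largest absolute errors in these two intervals. By the assumption on the tails, both $\epsilon_s^2$ and $\epsilon_t^2$ are at least $(1-o_p(1))\kappa_n$.

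Let $\pi$ have two cuts and middle segment $I=\{s,\dots,t\}$. Its outer segments have no bias, so $b(\pi)\le ng(2\Delta)^2=ne^{-2n^4}$.

If $0<u\le v-n^{-3}$ and $v\le2\Delta$, then

$$e^{1/u}-e^{1/v}\ge e^{1/v}(1/u-1/v)\ge n,\qquad\text{so that}\qquad g(u)\le e^{-n}g(v).$$

For large $n$ we have $4\Delta^2\le\Delta-n^{-3}$. Hence $z(U_r)\le e^{-n}z(U_t)$ for every $r\in I$ other than $t$, whatever the sign of $U_r$. So $e_t$ lies within $\sqrt n\,e^{-n}$ of $V_\pi$. The column $z(-U)$ gives the same for $e_s$. Therefore

$$S_2\le S(\pi)\le\|\epsilon\|^2-\epsilon_s^2-\epsilon_t^2+o_p(1).$$

By (5.8) with $k=0$, $S_1-S_2\ge(2-o_p(1))\kappa_n$. Now use (5.9) and (i).

(iii) Add at most two cuts to the true partition to isolate the largest absolute error. This gives

$$S_{l^0+2}\le\|\epsilon\|^2-\max_t\epsilon_t^2\le\|\epsilon\|^2-(1-o_p(1))\kappa_n.$$

Apply (5.8) with $k=0$, and then (5.9). ∎

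**Proof of Corollary 4.1.** Every LEB law satisfies the moment condition in Theorem 4.4(i) for some $\gamma>0$. This gives sufficiency.

Conversely, suppose $\lambda_n\le c(\ln n)^2$ along a subsequence. Let the error be zero with probability $1-s$, and otherwise have density $\frac12e^{-|y|}$. This law is LEB, with $\gamma=1$ and $\sigma^2=2s$. By Theorem 4.4(iii), $\hat\lambda_n\ge(1-o_p(1))(\ln n)^2/(4s)$. For $0<s<\min\{1,1/(4c)\}$, it follows that $P(\hat l=l^0)\to0$ along the subsequence. ∎

## 6. Concluding Remarks

For the whole LEB class, with no minimum segment length, the LWZ penalty is nearly the smallest possible. Its factor $(\ln n)^{\delta_0}$ may be replaced by a sequence diverging as slowly as one likes, but not by a constant.

For normal errors the right penalty is much smaller, and a count of parameters does not determine it. It is governed by the number of distinguishable fits, which also sets the limit for every method of detection. When there is no true threshold, the leading term can be computed from the design before any response is seen. Otherwise $\lambda_n^*$ involves the unknown mean, and serves as a benchmark.

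Two restrictions remain. Our constants depend on $p$ and $L$ and are not meant for numerical calibration, so growing $p$ or $L$ is not covered. Also, the formula for an individual design is proved only for normal errors. For exponential tails we have the exact worst case and, under the conditions of Theorem 4.4(iii), the value for each design to within a factor of four.
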